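# A Mirrored-Channel Proof of the Alignment Theorem for PDHG-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

PDHG-Net is a neural network for linear programming (LP), obtained by unrolling the primal-dual hybrid gradient (PDHG) method. Li et al. (2024) proved that ten channels suffice for it to reproduce the PDHG iterates and their averages exactly. We give a shorter proof that requires no matrix calculation. Each primal layer holds the positive and negative parts of five vectors, chosen so that the channels which compute the projection also store the variable bounds. Each dual layer does the same with three vectors. The resulting weights can be shared by all layers after the first. They also cover infinite variable bounds, which the original proof sets aside.

## 1 Introduction

PDHG (Chambolle & Pock, 2011) needs only matrix-vector products and coordinatewise projections, which has made it a leading method for large LPs (Applegate et al., 2021). Li et al. (2024) turned it into a trainable architecture, PDHG-Net, whose predictions warm-start an LP solver. Their main theorem says that one assignment of the weights makes the network execute PDHG on every instance. A bound of $\mathcal O(1/\epsilon)$ neurons for accuracy $\epsilon$ follows from it.

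The theorem is not immediate from the design. The network applies a ReLU to every channel, and it adds the same multiple of the cost vector to every primal channel. It sees the variable bounds only at its input, and it has no averaging operation. The original proof handles these obstacles with explicit block matrices that decode and re-encode the state at each layer. This suggests a question:

> *Is there a choice of hidden state for which the alignment can be checked at sight?*

We give such a choice. If $z$ is the primal point before projection, we keep the positive and negative parts of $z$, $l-z$ and $z-u$. The projection of $z$ and the two bounds $l,u$ are all linear combinations of these parts.

The paper contributes the following.

- **Short Proof:** We prove the alignment theorem for the same architecture and widths, using one observation about the layers and one scalar identity. The primal and dual blocks are treated alike.
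- **Shared Weights:** We store sums in place of averages, so the hidden weights no longer depend on the iteration counter.
- **Unbounded Variables:** The same weights work when entries of $l$ or $u$ are infinite.

## 2 PDHG-Net with Mirrored Channels

### 2.1 The PDHG Algorithm

An LP instance $\mathcal M=(G;l,u,c;h)$ asks to minimize $c^\top x$ subject to $Gx\ge h$ and $l\le x\le u$. Here $G\in\mathbb R^{m\times n}$, $c\in\mathbb R^n$, $h\in\mathbb R^m$ and $l\le u$. Entries of $l$ may be $-\infty$, and entries of $u$ may be $+\infty$. The Lagrangian is

$$L(x,y)=c^\top x-y^\top Gx+h^\top y .$$

We write $v^+=\operatorname{ReLU}(v)$ and $v^-=(-v)^+$, entrywise. Step sizes $\tau,\sigma>0$ are fixed throughout. Starting from any $x^0\in\mathbb R^n$ and $y^0\in\mathbb R^m$, PDHG computes

$$
\begin{aligned}
z^k&=x^k-\tau c+\tau G^\top y^k, & x^{k+1}&=\operatorname{Proj}_{[l,u]}(z^k),\\
w^k&=y^k+\sigma h+\sigma Gx^k-2\sigma Gx^{k+1},\qquad & y^{k+1}&=(w^k)^+ .
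\end{aligned}\tag{1}
$$

Put $s^k=\sum_{j=1}^k x^j$ and $t^k=\sum_{j=1}^k y^j$. The averaged iterates are $\bar x^k=s^k/k$ and $\bar y^k=t^k/k$. They obey the following known estimate, which is not used in the alignment theorem.

**Proposition 2.1** (Chambolle & Pock, 2016). *Suppose $\tau\sigma\|G\|_2^2\le1$. For all $k\ge1$ and all real vectors $x,y$ with $l\le x\le u$ and $y\ge0$,*

$$L(\bar x^k,y)-L(x,\bar y^k)\le\frac{D(x,y)}{k},\qquad D(x,y):=\frac{\|x-x^0\|^2}{\tau}+\frac{\|y-y^0\|^2}{\sigma}.$$

### 2.2 Design of the Hidden State

We use the network of Li et al. (2024) unchanged.

**Architecture of PDHG-Net.** The inputs are $X^0=[x^0,l,u,c]$ and $Y^0=[y^0,h]$. For $k=0,\dots,K-1$,

$$
\begin{aligned}
X^{k+1}&=\big(X^kU_x^k-\tau_k(c\mathbf 1^\top-G^\top Y^kU_y^k)\big)^+,\\
Y^{k+1}&=\big(Y^kV_y^k+\sigma_k(h\mathbf 1^\top-2GX^{k+1}W_x^k+GX^kV_x^k)\big)^+ .
\end{aligned}\tag{2}
$$

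For $k\ge1$, both $X^k$ and $Y^k$ have $d_k$ columns, called channels. The parameters are the scalars $\tau_k,\sigma_k$ and the matrices $U_x^k,U_y^k,V_x^k,V_y^k,W_x^k$.

The outputs $X^{\rm out}\in\mathbb R^n$ and $Y^{\rm out}\in\mathbb R^m$ are fixed linear combinations of the channels of $X^K$ and $Y^K$. The original proof also applies such a readout after the last ReLU. It is needed because $\bar x^K$ can be negative. When a bound is infinite, we use $0\cdot(\pm\infty)=0$ and evaluate a product $GXW$ as $G(XW)$.

Our hidden state rests on two elementary facts.

**Mirrored channels.** Since $A=A^+-A^-$, the columns of $[A^+,A^-]$ span the columns of both $A$ and $A^+$. A layer of this form applies the ReLU and still remembers its argument. This is the concatenated ReLU of Shang et al. (2016).

**Projection by correction.** The three cases $z<l$, $l\le z\le u$ and $z>u$ give, coordinatewise,

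$$\operatorname{Proj}_{[l,u]}(z)=z+(l-z)^+-(z-u)^+ .\tag{3}$$

All three terms are finite, even if $l$ or $u$ is not. Moreover, the arguments $z$, $l-z$ and $z-u$ determine $l$ and $u$ linearly. Once they are mirrored, the bounds need no channels of their own.

These facts yield the alignment theorem. Parts 1 and 2 are Theorem 2.2 of Li et al. (2024), and part 3 is a by-product of our proof.

**Theorem 2.2.** *Let $K\ge1$ and $d_1,\dots,d_K\ge10$. There is a parameter assignment $\Theta_{\rm PDHG}$ for which the following hold for every LP instance, of any size, and every starting point.*

1. *For $1\le k\le K$, the vectors $x^k$ and $\bar x^k$ are linear combinations of the channels of $X^k$, and $y^k$ and $\bar y^k$ are linear combinations of the channels of $Y^k$. The coefficients are independent of the instance and the starting point.*
2. *$X^{\rm out}=\bar x^K$ and $Y^{\rm out}=\bar y^K$.*
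3. *If $d_1=\dots=d_K$, the parameters in (2) are the same for all $k\ge1$.*

Appendix B contains the proof. The size bound follows, where we count one neuron per channel as in the original paper.

**Theorem 2.3.** *Fix $R>0$. For every $\epsilon>0$ there is a PDHG-Net with $20(\lfloor R/\epsilon\rfloor+1)=\mathcal O(1/\epsilon)$ hidden neurons such that*

$$L(X^{\rm out},y)-L(x,Y^{\rm out})<\epsilon$$

*for every instance with $\tau\sigma\|G\|_2^2\le1$ and all $(x,y)$ with $l\le x\le u$, $y\ge0$ and $D(x,y)\le R$.*

Theorem 2.3 of Li et al. (2024) leaves the step-size condition and the radius implicit. Its proof uses the former, and it chooses a depth that depends on $(x,y)$. Some such dependence is necessary. Indeed, take $m=n=1$, $G=h=l=0$, $c=1$ and $u=x^0=N$. The gap at $(x,y)=(0,0)$ is then $\bar x^K\ge N-K\tau$, which is unbounded in $N$.

Our proof shares three things with that of Li et al. (2024): induction over layers, the identity $v=v^+-v^-$, and cancellation of the added vectors $c$ and $h$ by stored copies. It is simpler in three respects.

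First, their state has two kinds of primal channels. Eight carry $\bar x^k,l,u,c$, and two compute the projection as $l+(z-l)^+-(z-u)^+$, a formula that needs $l$ to be finite. Our primal and dual states are each a single mirrored matrix, and one rule decodes both.

Second, they update the average at every layer, so their decoding matrices change with $k$. We add at every layer and divide only when reading out.

Third, they specify four auxiliary matrices, of sizes up to $5\times10$ apart from padding, assemble block matrices from them, and multiply these out. We describe once which channels a layer can produce, and no matrix product is left to verify.

## 3 Conclusions and Future Direction

The ten channels of PDHG-Net can be understood as the two signs of five vectors. With this state, exact alignment reduces to identity (3), holds for unbounded variables, and needs only one repeated layer after the first. These are statements about representation, and we make no claim about training. It would be interesting to test whether the shared weights make a useful initialization.

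## Appendix A Related Work

### A.1 Networks that Simulate Optimization Algorithms

Chen et al. (2022) showed that graph neural networks can represent LP solutions, and Qian et al. (2023) showed that they can simulate interior-point methods. The closest work to ours is Li et al. (2024), which contains the only earlier proof of the alignment theorem for (2) that we know.

Later simulation results concern other architectures. Yang et al. (2024) build the averaging step and the box projection into a network for quadratic programs. Their projection is written as the identity plus ReLU corrections, in the spirit of the standard formula (3), with masks for missing bounds. Chen et al. (2026) place the dual proximal map inside each layer. Qian & Morris (2026) treat PDHG for semidefinite programs through color refinement. None of these results covers (2), where the projection must be assembled from plain ReLU channels and the bounds must survive every layer.

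### A.2 Mirrored ReLU Layers

Shang et al. (2016) proposed the activation $A\mapsto[A^+,A^-]$. Balduzzi et al. (2017) combined it with mirrored weights to make a ReLU network linear at initialization. We borrow this device. Our contribution is the choice of the matrices to be mirrored, given in (5) and (6) below.

## Appendix B Proof of Theorem 2.2

*Proof.* Regard every vector as a function of $(\mathcal M,x^0,y^0)$. For $Z=X^k$ or $Z=Y^k$, let $\langle Z\rangle$ be the vector space of all functions $Za$ with $a$ a constant real vector. We say that $a$ *reads* $Za$. The bounds are finite until Step 4. Set $\tau_k=\sigma_k=1$ for all $k$.

**Observation.** *Suppose $c\in\langle X^k\rangle$ and $h\in\langle Y^k\rangle$. Then each channel of $X^{k+1}$ can be made equal to any $(p+G^\top q)^+$, and afterwards each channel of $Y^{k+1}$ to any $(q+Gp+Gp')^+$, where $p\in\langle X^k\rangle$, $q\in\langle Y^k\rangle$ and $p'\in\langle X^{k+1}\rangle$.*

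Indeed, each channel in (2) has its own column in each weight matrix. For a primal channel, let the columns of $U_x^k,U_y^k$ read $p+c$ and $q$. For a dual channel, let the columns of $V_y^k,V_x^k,W_x^k$ read $q-h$, $p$ and $-p'/2$.

We now choose the weights inductively so that

$$x^k,\,s^k,\,l,\,u,\,c\in\langle X^k\rangle,\qquad y^k,\,t^k,\,h\in\langle Y^k\rangle.\tag{4}$$

**1. Base case.** For $k=0$, we have $s^0=0$ and $t^0=0$, and the other vectors in (4) are input channels.

**2. Inductive step.** Assume (4) for $k$. By (1) and the Observation, we can arrange

$$X^{k+1}=[A^+,A^-,0,\dots,0],\qquad A=[\,z^k,\ l-z^k,\ z^k-u,\ c,\ s^k\,],\tag{5}$$

which takes ten channels. The space $\langle X^{k+1}\rangle$ contains the columns of $A$, hence $l,u,c,s^k$. It also contains the columns of $A^+$, hence $x^{k+1}$ by (3), and hence $s^{k+1}=s^k+x^{k+1}$.

Since $x^{k+1}\in\langle X^{k+1}\rangle$, we can likewise arrange

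$$Y^{k+1}=[B^+,B^-,0,\dots,0],\qquad B=[\,w^k,\ h,\ t^k\,].\tag{6}$$

Then $\langle Y^{k+1}\rangle$ contains $h$, $t^k$ and $y^{k+1}=(w^k)^+$, and hence $t^{k+1}=t^k+y^{k+1}$. This is (4) for $k+1$.

**3. Conclusion.** As $\bar x^k=s^k/k$ and $\bar y^k=t^k/k$, statement (4) gives part 1. Reading $s^K/K$ and $t^K/K$ from the last layer gives part 2. No coefficient in Step 2 depends on $k$, so the vectors in (4) are read in the same way for all $k\ge1$. This gives part 3.

**4. Infinite bounds.** Keep the same weights. Only the channels $(l-z^k)^-$ and $(z^k-u)^-$, or $l$ and $u$ at the input, can be infinite. Among the vectors in (4), the first of these channels is used only to read $l$, and the second only to read $u$. Each column of $A$ involves at most one bound, $B$ involves none, and no bound is multiplied by $G$ or $G^\top$. Thus every sum above has at most one infinite term in each coordinate, and the same identities hold. ∎

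## Appendix C Proof of Theorem 2.3

*Proof.* Apply Theorem 2.2 with $K=\lfloor R/\epsilon\rfloor+1$ and all widths equal to ten. The network has $20K$ hidden channels and outputs $(\bar x^K,\bar y^K)$. By Proposition 2.1, the gap is at most $R/K<\epsilon$. ∎

For completeness we include the short proof of Proposition 2.1 due to Lu & Yang (2023), which builds on the proximal-point view of He & Yuan (2012).

*Proof of Proposition 2.1.* Write $\zeta=(x,y)$ and $\zeta^j=(x^j,y^j)$, and define

$$F(\zeta)=\begin{pmatrix}c-G^\top y\\ Gx-h\end{pmatrix},\qquad P=\begin{pmatrix}I/\tau&G^\top\\ G&I/\sigma\end{pmatrix},\qquad \|v\|_P^2=v^\top Pv .$$

The step-size condition gives $2|b^\top Ga|\le\|a\|^2/\tau+\|b\|^2/\sigma$ for all $a,b$. Hence $P\succeq0$ and $\|\zeta^0-\zeta\|_P^2\le2D(x,y)$.

The two projections in (1) satisfy

$$\langle x^{j+1}-z^j,\,x^{j+1}-x\rangle\le0,\qquad \langle y^{j+1}-w^j,\,y^{j+1}-y\rangle\le0 .$$

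Dividing these by $\tau$ and $\sigma$ respectively and adding, we get $\langle F(\zeta^{j+1})-P(\zeta^j-\zeta^{j+1}),\,\zeta^{j+1}-\zeta\rangle\le0$. Therefore

$$
\begin{aligned}
L(x^{j+1},y)-L(x,y^{j+1})&=\langle F(\zeta^{j+1}),\zeta^{j+1}-\zeta\rangle\le\langle P(\zeta^j-\zeta^{j+1}),\zeta^{j+1}-\zeta\rangle\\
&=\tfrac12\big(\|\zeta^j-\zeta\|_P^2-\|\zeta^{j+1}-\zeta\|_P^2-\|\zeta^j-\zeta^{j+1}\|_P^2\big).
\end{aligned}
$$

Sum over $j=0,\dots,k-1$. The right side sums to at most $\frac12\|\zeta^0-\zeta\|_P^2\le D(x,y)$. The left side is affine in $\zeta^{j+1}$, so it sums to $k\big(L(\bar x^k,y)-L(x,\bar y^k)\big)$. ∎
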